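# The Price of Coordination in Opportunistic Routing for Wireless Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal opportunistic routing relies on a handshake that is assumed to be free and perfectly reliable. This paper determines what that assumption is worth. Let $V$ be the least expected number of transmissions per packet with the handshake. Suppose instead that control messages are charged and travel over the same lossy links as data. If the links are independent, the worst-case cost of the best distributed protocol is $(\frac12+o(1))V^2$, and it is attained without any control messages. If receptions may be correlated, no bound in terms of $V$ exists: for every $\epsilon>0$, there are $n$-node networks with bounded $V$ in which every protocol needs $n^{1-\epsilon}$ transmissions per delivered packet. With network coding over batches of $k\le n$ packets, the worst-case ratio to $V$ is $n^{1-o(1)}/k$.**

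**The lower bounds allow arbitrary acknowledgments, unlimited headers and delay, shared randomness, and exact knowledge of the network.**

***Index Terms*—Opportunistic routing, acknowledgments, network coding, branching processes, lower bounds.**

## I. Introduction

In opportunistic routing, the next relay is chosen after a transmission from among the nodes that received it [1]–[5]. Many weak links can then do the work of one strong link. The receivers, however, must agree on which of them is to continue.

The authors in [2] found the optimal policy for a controller that observes every reception, and the same optimum underlies the anypath metrics in [4], [5]. In [1], Bhorkar, Naghshvar, Javidi, and Rao showed that this optimum can be learned in a distributed manner. Their scheme, d-AdaptOR, follows each transmission with acknowledgments and a forwarding order. Its optimality theorem assumes that these messages are never lost, and its objective does not charge for them. Both points are raised as practical concerns in [1, Section V-B]. Reliable feedback is also assumed per hop in [6] and end to end in [7].

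The assumption is most doubtful where opportunism helps most, since an acknowledgment must return over the weak link that carried the data. The authors in [8] analyze a particular scheme under lost acknowledgments and correlated links, and such correlation has been measured in [9]. Forwarding at random, without a handshake, is studied in [10], [11]. Network coding removes the need for per-packet feedback as the batch size tends to infinity in a fixed network [12], [13], and this idea is used in MORE [14]. To our knowledge, it has remained unknown how closely the best distributed protocol can approach the optimum of [2] for one packet, or for a batch of a given size.

In this paper, we answer that question in the worst case over networks.

- With independent links, the cost $V$ becomes $V^2/2\pm O(V\log V)$. The upper bound does not depend on the number of nodes or on the weakness of the links.
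- Under the general broadcast model of [1], [2], a constant cost can become nearly linear in the number of nodes.
- Batches of size $O(n)$ bring the cost within a constant factor of $V$, and batches of size $n^{1-\epsilon}$ do not.

The converses are the main contribution. They hold for every protocol, even though each link is equally reliable in both directions.

Several ingredients are classical. The constant $1/2$ is that of Kolmogorov's survival estimate for critical branching [15], and our tree recursions are of the kind used in [16]. The correlated construction exploits the doubly exponential growth of branching with infinite mean [17], and one step uses color-coding [18]. The upper bound for batches is a finite-length form of the coding theorem in [12], included to show that the converse is tight.

Section II gives the model, and Section III describes two schemes that use no feedback. Section IV states the main theorems and reduces them to lemmas proved in the Appendix. Section V discusses protocol design, and Section VI concludes.

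As for notation, $\mathbf E[X;A]$ is the expectation of $X$ on the event $A$, and $x\wedge y=\min\{x,y\}$. We repeatedly use
$$1-\prod_l(1-\eta x_l)\ \ge\ \eta\Big(1-\prod_l(1-x_l)\Big),\qquad \eta,x_l\in[0,1].\tag{1}$$
To see this, take independent events of probabilities $x_l$ and retain each with probability $\eta$. If any event occurs, the first such event is retained with probability $\eta$.

## II. System Model

The network has $n$ nodes, including a source $o$ and a destination $d$. Time is slotted, a node transmits at most once per slot, and each transmission costs one unit. We use the local broadcast model of [1], [2].

**Assumption 1.** *A transmission by node $i$ reaches a random set $S\ni i$ with law $P(\cdot|i)$, independently of all other transmissions.*

The nodes of $S\setminus\{i\}$ *hear* the transmission. Let $p_{ij}$ be the probability that $j\in S$. The network has *independent links* if, for each $i$, the events $\{j\in S\}$ are independent. It is *reciprocal* if $p_{ij}=p_{ji}$ for all $i,j$.

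Let $V(i)$ be the least expected number of transmissions needed to take a packet from $i$ to $d$ when a controller sees every reception. We write $V=V(o)$ and assume $V<\infty$.

**Fact 1** ([2], with unit costs and no dropping). We have $V(d)=0$, and every $i\ne d$ with a path to $d$ satisfies
$$V(i)=1+\sum_S P(S|i)\min_{j\in S}V(j).$$
It is optimal to pass the packet to a member of $S$ of least value.

Rank the nodes by increasing $V(\cdot)$, breaking ties arbitrarily, and write $j\prec i$ if $j$ has the better rank. Let $\pi_{ij}$ be the probability that $j$ is the best member of $S$ when $i$ transmits. The optimally routed packet follows the Markov chain $\pi$, and
$$\sum_j\pi_{ij}V(j)=V(i)-1.\tag{2}$$

We now remove the controller. The source holds a batch of $k$ payloads, each a symbol of a finite alphabet chosen by the designer. As in [12], a transmission consists of a header and a body.

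**Assumption 2.** *The nodes know $P$ and share a clock and unlimited randomness. A node's decision to transmit, and its header, may depend arbitrarily on these and on the headers, senders, and slots of the transmissions it has heard. They do not depend on the payloads. The body is one symbol and may be any function of what the node knows. There is no other communication.*

Headers have unlimited length, and an acknowledgment is a transmission like any other. Keeping headers and timing independent of the payloads prevents one transmission from carrying the whole batch.

Let $T$ be the total number of transmissions. A payload is *delivered* if, for the realized transmissions and receptions, it is a function of the bodies heard by $d$. Let $D$ be the number of delivered payloads.

**Problem (C)** Determine how large the least cost per delivered packet,
$$W_k=\inf_{\text{protocols}}\ \frac{\mathbf E[T]}{\mathbf E[D]},$$
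can be in terms of $V$, $n$, and $k$.

**Remark.** When batches are handled one after another, whatever was learned from earlier batches acts as shared randomness. Lower bounds on $W_k$ therefore apply to adaptive schemes as well.

## III. Distributed Algorithms

### A. Branching forwarding

This scheme is for independent links and treats the packets separately. For $j\preceq i$, let
$$f_{ij}=\prod_{l\prec j}(1-p_{il}).$$

0) **Initialization:** The source holds one token.
1) **Transmission:** A node $i\ne d$ spends each of its tokens on one transmission of the packet.
2) **Relay:** Each $j\in S$ with $j\preceq i$, including $i$ itself, independently creates one token with probability $f_{ij}$.

Node $j$ obtains a token with probability $p_{ij}f_{ij}=\pi_{ij}$, just as under the controller. The difference is that these events are now independent instead of mutually exclusive.

### B. Coded forwarding

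This is the scheme of [12], with rates taken from $\pi$. Let $x_i$ be the expected number of transmissions by $i$ under the controller, so that $\sum_i x_i=V$. Let
$$\Lambda=\big(\sqrt k+\sqrt{n+\ln k}\big)^2,$$
and take the alphabet to be a field with at least $4k^2n$ elements.

The nodes act in turn, from the worst rank to the best. Node $i$ makes an independent Poisson number of transmissions with mean $\Lambda x_i$. Each body is a uniformly random linear combination of the bodies that the node has heard, or of the payloads if $i=o$. The header records the resulting combination of payloads.

## IV. Optimality of the Algorithms

We now state the main results.

**Theorem 1.** *(a) Every network with independent links satisfies, for all $k$,*
$$W_k\le \tfrac12V^2+V+V\ln(1+V).$$

*(b) There is an absolute constant $C$ with the following property. For all integers $v\ge18$, $k\ge1$, and $n\ge kv^{11}$, some reciprocal $n$-node network with independent links has $V\le v$ and*
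$$W_k\ge\tfrac12v^2-Cv\ln v.$$

**Theorem 2.** *(a) Every $n$-node network satisfies*
$$W_k\le \frac{\big(\sqrt k+\sqrt{n+\ln k}\big)^2}{k-1/2}\,V=O\Big(1+\frac nk\Big)V.$$

*(b) For every $\epsilon>0$ there are constants $v$ and $n_0$ with the following property. For all $n\ge n_0$ and $k\ge1$, some reciprocal $n$-node network has $V\le v$ and*
$$W_k\ge n^{1-\epsilon}/k.$$

We first establish achievability. We then develop two tools for arbitrary protocols and apply them to two layered networks.

### A. Achievability

**Lemma 1.** *With independent links, branching forwarding makes $V$ transmissions per packet in expectation. It delivers the packet with probability at least $1/\psi(V)$, where $\psi(v)=1+v/2+\ln(1+v)$.*

**Lemma 2.** *Coded forwarding makes $\Lambda V$ transmissions in expectation. It delivers the whole batch with probability at least $1-1/(2k)$.*

The proofs are given in Appendix A. These lemmas yield part (a) of both theorems.

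### B. Arbitrary protocols

Our converses have the form $\mathbf E[D]\le c\,\mathbf E[T]$. By conditioning on the shared randomness, it suffices to treat deterministic protocols with $\mathbf E[T]<\infty$.

A *chain* is a sequence of transmissions in increasing slots. The first is made by $o$, each is heard by the sender of the next, and the last is heard by $d$.

**Lemma 3.** *If a set $X$ of transmissions meets every chain, then $D\le|X|$. In particular, $W_k\ge1$.*

Both of our networks consist of $d$ and layers $L_0=\{o\},L_1,\dots,L_H$, with $|L_t|=w$ for $t\ge1$. Node $d$ and each node of $L_H$ always hear each other, and $d$ has no other links. The nodes of $L_0,\dots,L_{H-1}$ are called *inner*.

In both networks, each transmission has a random *channel state*, given which the receptions are independent. Its *load* is the largest conditional probability with which an inner node hears it. The expected load is at most $2p$, for a parameter $p$ specified below.

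The difficulty is that a node may fall silent on hearing an additional message, so a protocol is not monotone in the receptions. We therefore compare it with a monotone system.

The *view* of a transmission by $i$ in slot $t$ is defined recursively as $\sigma=(i,t,A)$, where $A$ is the set of views of the transmissions heard by $i$ before $t$. We write $i(\sigma)=i$ and call the members of $A$ the *parents* of $\sigma$. The *ancestors* of $\sigma$ are $\sigma$ itself, its parents, their parents, and so on. By induction on time, $(i,t,A)$ determines whether $i$ transmits in slot $t$ and with what header.

We consider only the countably many views that occur with positive probability. A view occurs at most once in a run, so we may draw a channel outcome for every view in advance. For each $\sigma$, independently draw a channel state, which fixes reception probabilities $q(\sigma,j)$. For $j\ne i(\sigma)$, also draw independent uniform variables $U(\sigma,j)\in[0,1]$.

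- The pair $(\sigma,j)$ *holds* if $U(\sigma,j)\le q(\sigma,j)$. If $\sigma$ occurs, these are the nodes $j$ that hear it.
- A view $\sigma$ *requires* the pair $(\alpha,i(\alpha'))$ whenever $\alpha'$ is an ancestor of $\sigma$ and $\alpha$ is a parent of $\alpha'$.
- A view is *present* if all its required pairs hold. It is *real* if it occurs in the run.

Every real view is present, and presence is monotone in the pairs.

Fix $\delta\in(0,1)$, and list the real views by slot and then by sender. A real view is *early* if the total load up to and including it is at most $\delta$. Let $\mathcal O$ be the event that some real view is not early.

**Lemma 4.**

*(a) $\Pr(\mathcal O)\le 2p\,\mathbf E[T]/\delta$.*

*(b) Given the run through any transmission, the expected number of subsequent early transmissions heard by a given inner node is at most $\delta$.*

*(c) Let $\mathcal A$ be a family of views determined by the channel states and by auxiliary variables independent of the channel. Suppose that each member has at most $s$ ancestors, all at inner nodes. Then*
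$$(1-s\delta)\Pr(\text{some }\sigma\in\mathcal A\text{ is present})\le\Pr(\text{some }\sigma\in\mathcal A\text{ is real})+\Pr(\mathcal O).$$

Lemmas 3 and 4 are proved in Appendix B.

### C. Converse for independent links

In **Network I**, distinct nodes in the same layer or in adjacent layers hear each other independently with probability $p=H/w$. A transmission by an inner node reaches the next layer with probability at least $1-e^{-H}$. Hence
$$V\le \frac{H}{1-e^{-H}}+1\le H+2.$$

**Lemma 5.** *If $H\ge16$ and $w\ge kH^{10}$, every protocol on Network I satisfies*
$$\mathbf E[D]\le\frac2{H^2}\Big(1+O\Big(\frac{\ln H}H\Big)\Big)\mathbf E[T],$$
*with an absolute implied constant.*

The proof is given in Appendix C. Intuitively, the copies of a packet almost never meet, so they cannot regulate their number.

For Theorem 1(b), take $H=v-2$ and $w=\lfloor(n-2)/H\rfloor\ge kH^{10}$, and leave any remaining nodes isolated.

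### D. Converse for correlated links

**Network II** has parameters $\beta\in(0,1)$ and $\gamma\in[1,w]$. A transmission from $L_t$, $t<H$, has a *gain*
$$G=\gamma\wedge Y^{-1/\beta},\qquad Y\text{ uniform on }(0,1).$$
Given $G$, each node of $L_{t+1}$ hears it independently with probability $G/w$.

Let $p=\mathbf E[G]/w$. Independently of the forward receptions, a transmission from $L_t$, $t\ge1$, is heard by all of $L_{t-1}$ with probability $p$, and otherwise by none of $L_{t-1}$. The network is thus reciprocal. The channel state consists of $Y$ and this backward outcome.

Since $G\ge1$, a transmission by an inner node reaches the next layer with probability at least $1-1/e$. Hence $V\le2H+1$.

**Lemma 6.** *Let $0<\epsilon<1/4$ and $\beta=1-\epsilon$, and let $H$ be the least integer with $\beta^H\le\epsilon$. Let $\gamma=w^{1-\epsilon}/k\ge1$. If $w$ is large enough in terms of $\epsilon$, every protocol on Network II satisfies*
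$$\mathbf E[D]\le C_\epsilon\,\gamma^{2\epsilon-1}\,\mathbf E[T].$$

The proof is given in Appendix D. Intuitively, if one layer has $r$ times more active nodes than the protocol needs, then the next tends to have $r^{1/\beta}$ times more. A protocol that is likely to deliver is therefore fairly likely to produce a transmission of the maximal gain $\gamma$. On average, only one transmission in $\gamma^\beta$ has that gain.

To obtain Theorem 2(b), take $w=\lfloor(n-2)/H\rfloor$. If $k<n^{1-4\epsilon}$ and $n$ is large, then $\gamma\ge1$ and
$$W_k\ge\frac{\gamma^{1-2\epsilon}}{C_\epsilon}\ge\frac{w^{1-3\epsilon}}{C_\epsilon k}\ge\frac{n^{1-4\epsilon}}k.$$
For larger $k$, the same bound follows from $W_k\ge1$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof.

## V. Protocol Design Issues

*1) Reward:* Under the criterion of [1], each delivery earns a reward $R$. With the ideal handshake, at least $R-V$ per packet is attainable. Under Assumption 2, a positive expected reward is attainable exactly when $R>W_k$. The theorems therefore give the worst-case break-even reward.

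*2) Short control packets:* If a header-only packet costs a fraction $c$ of a data packet, the lower bounds shrink by a factor of at most $1/c$. Their orders of growth are unchanged.

*3) Reliability:* Starting branching forwarding with $\lceil\psi(V)\ln(1/\eta)\rceil$ tokens delivers the packet with probability at least $1-\eta$.

*4) Moderate correlation:* Suppose that $\Pr(j,l\in S\,|\,i)\le\chi\,p_{ij}p_{il}$ for all $j\ne l$. Run branching forwarding with $f_{ij}=\pi_{ij}/p_{ij}$ on links with $p_{ij}>0$, and let $Z$ count the tokens reaching $d$. Each token contributes one to $Z$ in expectation, and each transmission creates at most $\chi$ ordered pairs of tokens in expectation. Thus $\mathbf E[Z]=1$ and $\mathbf E[Z(Z-1)]\le\chi V$. The second moment inequality gives
$$W_k\le V(1+\chi V).$$
The behavior in Theorem 2(b) therefore requires unbounded pairwise correlation.

## VI. Conclusions

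We have determined the worst-case price of coordination in opportunistic routing. With independent links, the ideal cost $V$ becomes $V^2/2$ to leading order, and no acknowledgment mechanism improves on that constant. With correlated links, the loss can be nearly linear in the network size, and batches of nearly that size are needed to remove it.

These are worst-case results, obtained on networks with many weak links. They do not imply a large loss when the candidate relays hear one another well. They also do not cover a free, network-wide acknowledgment as in [7]. Our schemes use the channel statistics, whose estimation we have not treated. For independent links, the exact worst-case ratio $W_k/V$ as a function of $n/k$ remains open.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The tokens form a multitype branching process with mean matrix $\pi$. Hence the expected number of transmissions is $V$, and the process is almost surely finite.

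Let $\varphi=1/\psi$. Since $\psi$ is positive and concave, $\varphi$ is convex. Also $\varphi\le\varphi(0)=1$. For $x>0$,
$$\frac1{1-e^{-x}}=\frac12+\frac12\coth\frac x2\le\frac1x+\frac12+\frac x{12}.$$
For $v\ge1$, we have $\psi(v-1)\ge(v+1)/2$ and $\psi(v)-\psi(v-1)\ge\frac12+\frac1{v+1}$. Taking $x=\varphi(v-1)$ gives
$$1-e^{-\varphi(v-1)}\ge\varphi(v).\tag{3}$$

Let $u_g(i)$ be the probability that a token at $i$ has a descendant at $d$ within $g$ generations, or has any descendant in generation $g$. Then $u_0\equiv1$ and $u_g(d)=1$. Suppose that $u_g(j)\ge\varphi(V(j))$ for all $j$. By independence, Jensen's inequality, (2), and (3), every $i\ne d$ satisfies
$$u_{g+1}(i)=1-\prod_j\big(1-\pi_{ij}u_g(j)\big)\ge1-e^{-\varphi(V(i)-1)}\ge\varphi(V(i)).$$
Since the process is finite, $u_g(o)$ tends to the delivery probability. ∎

*Proof of Lemma 2:* The expected cost is $\sum_i\Lambda x_i=\Lambda V$. For each transmission, draw an edge from its sender to the best member of its reception set, omitting loops. The head of each edge acts after its tail.

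Let $B$ be a set of nodes containing $o$ but not $d$. The number of edges leaving $B$ is Poisson with mean
$$\Lambda\sum_{i\in B,\ j\notin B}x_i\pi_{ij}\ge\Lambda,$$
because the chain $\pi$ must leave $B$. By the Chernoff bound, this number is below $k$ with probability at most $e^{-(\sqrt\Lambda-\sqrt k)^2}=e^{-n}/k$. There are $2^{n-2}$ such sets. By the max-flow min-cut theorem, there are $k$ edge-disjoint paths from $o$ to $d$ with probability at least $1-1/(4k)$.

Given these paths, we argue as in [19]. Some choice of coefficients routes one payload along each path. Thus some $k\times k$ minor of the matrix received by $d$ is a nonzero polynomial in the coefficients, of degree at most $kn$. By the Schwartz–Zippel lemma, it vanishes with probability at most $1/(4k)$. ∎

### B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Fix the transmissions, headers, and receptions, none of which depend on the payloads. Call a transmission *exposed* if it begins a sequence that avoids $X$ and has all the properties of a chain, except that it need not begin at $o$.

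No exposed transmission is made by $o$. Everything that the sender of an exposed transmission heard earlier is either exposed or in $X$. By induction on time, every exposed body is a function of the bodies in $X$. The same is then true of every body heard by $d$. Finally, $|X|$ symbols cannot determine more than $|X|$ payloads. ∎

*Proof of Lemma 4:* Whether a view is real is independent of its own channel state. The expected total load is therefore at most $2p\,\mathbf E[T]$, and Markov's inequality gives (a).

For (b), reveal each transmission's state before its receptions. The conditional probability that the given node hears it is at most its load, and the early loads sum to at most $\delta$.

For (c), condition on all states and auxiliary variables, so that the pairs hold independently. Enumerate $\mathcal A$, and condition further on $\sigma$ being its first present member. This fixes the pairs required by $\sigma$ and imposes a decreasing event on the others. Consequently, any other pair $(\alpha,j)$ holds with probability at most $q(\alpha,j)$, even given the status of all remaining pairs.

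Call $(\alpha,j)$ a *disturbance* if it holds, $\sigma$ does not require it, $\alpha$ is early, and $j$ is the sender of an ancestor of $\sigma$. Given the states, whether $\alpha$ is early depends only on pairs belonging to earlier slots. There are at most $s$ choices of $j$, all inner. The expected number of disturbances is therefore at most $s\delta$.

It remains to show that $\sigma$ is real if there is no disturbance and $\mathcal O$ fails. Otherwise, choose an ancestor $(j,t,A)$ that is not real and has the least slot. All members of $A$ are real and were heard by $j$. Hence, before slot $t$, node $j$ must also have heard a real view $\alpha\notin A$.

The pair $(\alpha,j)$ is not required by $\sigma$. If it were, $j$ would hear $\alpha$ before $t$ in every run in which $\sigma$ occurs, which would force $\alpha\in A$. So $(\alpha,j)$ is a disturbance, a contradiction. Summing over $\sigma$ proves (c). ∎

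### C. Proof of Lemma 5

Set $\theta=H^{-3}$, $\delta=H^{-4}$, and $\kappa=1/(Hk)$. Since $p\le H^{-9}/k$, Lemma 4(a) gives
$$\Pr(\mathcal O)\le\frac{2}{kH^5}\,\mathbf E[T]=\frac2H\,\theta\kappa\,\mathbf E[T].\tag{4}$$

*Step 1: Reduction to trees.* A *root* is a source view without parents. We call it *simple of generation $0$*. A view whose only parent is simple of generation $g<H-1$ is *simple of generation $g+1$*. The simple views form a forest, and all are at inner nodes. Let $N$ be the number of roots with a present simple descendant of generation $H-1$.

Let $X$ be the set of transmissions heard by some inner node that hears at least two transmissions. The first $H$ transmissions of any chain are made by inner nodes. If $o$ hears nothing and the chain avoids $X$, their views are simple, so the chain begins at a root counted by $N$. By Lemma 3, $D\le N+|X|$ whenever $o$ hears nothing.

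A transmission is heard by at most $3H$ inner nodes in expectation. By Lemma 4(b), each such reception is followed by at most $\delta$ early receptions at the same node in expectation. Thus $\mathbf E[|X|;\mathcal O^c]\le6H\delta\,\mathbf E[T]$. Also, $o$ hears something with probability at most $p\,\mathbf E[T]$. Using $D\le k$ and (4), we obtain
$$\mathbf E[D]\le\mathbf E[N\wedge k]+7H^{-3}\,\mathbf E[T].\tag{5}$$

*Step 2: Survival forces cost.* Mark each view independently with probability $\theta$. For a simple view $\sigma$, condition on its presence and define:

- $u(\sigma)$, the probability that its subtree contains a present view of generation $H-1$;
- $a(\sigma)$, the probability that its subtree contains a present marked view.

The subtree includes $\sigma$. Let
$$b_1=1,\qquad b_{g+1}=(1-2\theta)b_g+(1-1/H)\sqrt{2b_g}.$$
With $z_g=\sqrt{2b_g}$, we have $z_{g+1}\le z_g+1$. Hence $z_g\le g+\frac12$, and $\theta b_g\le1/H$ for $g\le H$.

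We claim that
$$a(\sigma)\ge\theta b_g\,u(\sigma)\quad\text{for }\sigma\text{ of generation }H-g.\tag{6}$$
For $g=1$, we have $u=1$ and $a=\theta$. Suppose that the children of $\sigma$ satisfy (6), and put $r=\theta b_g$.

For each node $j$, let $y_j=1-\prod_\alpha(1-u(\alpha))$, where the product is over the children $\alpha$ of $\sigma$ at $j$. These children are present exactly when $(\sigma,j)$ holds, and their subtrees use independent variables. Therefore $1-u(\sigma)=\prod_j(1-py_j)$. By (1),
$$1-a(\sigma)\le(1-\theta)\prod_j(1-pry_j)\le(1-\theta)\big(1-u(\sigma)\big)^{r'},$$
where $r'=(1-p)r$. The last step uses $-\ln(1-py_j)\le py_j/(1-p)$.

The power series of $1-(1-u)^{r'}$ has nonnegative coefficients. Keeping two terms and using the arithmetic-geometric mean inequality gives
$$\begin{aligned}
a&\ge\theta+(1-\theta)\Big(r'u+\tfrac12r'(1-r')u^2\Big)\\
&\ge\Big((1-\theta)r'+\sqrt{2\theta(1-\theta)r'(1-r')}\Big)u\ \ge\ \theta b_{g+1}u.
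\end{aligned}$$
Here we used $p\le\theta$, $r'\le1/H$, and $2\theta\le1/H$. This proves (6).

For $g<H$, we have $z_g\le H$, so $z_{g+1}^2-z_g^2\ge2(1-2/H)z_g$. Dividing by $z_{g+1}+z_g\le2z_g+1$ yields
$$z_{g+1}-z_g\ge1-\frac2H-\frac1{2z_g}.$$
Since $z_1=\sqrt2$ and $H\ge16$, each increment is at least $1/2$. Thus $z_g\ge g/2$. Summing the increments gives
$$b_H\ge\tfrac12(H-3-\ln H)^2.\tag{7}$$

*Step 3: Return to the real run.* Keep each root independently with probability $\kappa$. Some root counted by $N$ is kept with probability at least $(1-1/H)\kappa\,\mathbf E[N\wedge k]$.

Let $\mathcal A$ consist of the marked simple views whose root is kept. Different trees are independent. By (6) and (1), some member of $\mathcal A$ is present with probability at least
$$\theta b_H(1-1/H)\kappa\,\mathbf E[N\wedge k].$$
The expected number of real members of $\mathcal A$ is at most $\theta\kappa\,\mathbf E[T]$. Lemma 4(c) with $s=H$, together with (4), gives
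$$(1-H^{-3})(1-1/H)\,b_H\,\mathbf E[N\wedge k]\le(1+2/H)\,\mathbf E[T].$$
Combining this with (5) and (7) proves the lemma. ∎

### D. Proof of Lemma 6

Set
$$\delta=w^{-\epsilon},\qquad m=\lceil1/\epsilon\rceil,\qquad s=\sum_{t=0}^{H-1}m^t,\qquad\theta=\Pr(G=\gamma)=\gamma^{-\beta}.$$
Take $w$ large enough that $s\delta\le1/2$. Since $\mathbf E[G]=1+\int_1^\gamma x^{-\beta}dx\le\gamma^{1-\beta}/\epsilon$ and $\gamma=\delta w/k$,
$$kp/\delta=\mathbf E[G]/\gamma\le\theta/\epsilon.\tag{8}$$

*Step 1: Reduction to bounded views.* A view is *regular* if each of its ancestors is at an inner node and has at most $m$ parents, all from the preceding layer. A regular view has at most $s$ ancestors and at most $s$ required pairs. A *root* is again a source view without parents. Let $N$ be the number of roots that are ancestors of a present regular view in $L_{H-1}$.

A transmission heard by the preceding layer has load one and so causes $\mathcal O$. The expected number of forward receptions at inner nodes is at most $wp\,\mathbf E[T]$. Apply Lemma 4(b) $m$ times. The probability that $\mathcal O$ fails and some inner node hears more than $m$ transmissions is then at most
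$$wp\,\delta^m\,\mathbf E[T]\le p\,\mathbf E[T].$$

Outside this event and $\mathcal O$, all real views at inner nodes are regular. Every chain passes through $L_{H-1}$, so Lemma 3 then gives $D\le N$. By Lemma 4(a) and (8),
$$\mathbf E[D]\le\mathbf E[N\wedge k]+\frac{3\theta}{\epsilon}\,\mathbf E[T].\tag{9}$$

*Step 2: Isolating one line of descent.* Introduce the following auxiliary variables, independent of each other and of the channel.

- Each root is kept with probability $1/k$.
- Each view with parents chooses one of them uniformly as its *main parent*.
- Each view and each pair is colored red or blue by a fair coin.

A *spine* is a sequence $\sigma_0,\dots,\sigma_{H-1}$ of regular views with the following properties:

1) $\sigma_0$ is a kept root, and $\sigma_t$ is the main parent of $\sigma_{t+1}$;
2) the views $\sigma_t$ and the pairs $(\sigma_t,i(\sigma_{t+1}))$ are red;
3) all other ancestors of $\sigma_{H-1}$, and all other pairs that it requires, are blue.

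Let $F$ be the event that the last view of some spine is present.

Condition on the channel. Some root counted by $N$ is kept with probability $1-(1-1/k)^N\ge(N\wedge k)/(2k)$. Choose the first such root, and a line of descent from it to a present regular view in $L_{H-1}$. This line is a spine with probability at least $m^{-H}4^{-s}$. Hence
$$\Pr(F)\ge\frac ck\,\mathbf E[N\wedge k],\qquad c=\tfrac12m^{-H}4^{-s}.\tag{10}$$

*Step 3: A second copy of the channel.* For $0\le t\le H$, let
$$\eta_t=\gamma^{-\beta^{H-t}}.$$
Then $\eta_t^{1/\beta}=\eta_{t+1}$, $\eta_H=1/\gamma$, and $\eta_0\ge\gamma^{-\epsilon}$.

Declare each red view $\sigma$ in $L_t$, $t<H$, *open* independently with probability $\eta_t$. Replace its variable $Y_\sigma$ by
$$Y'_\sigma=\begin{cases}\eta_tY_\sigma&\text{if }\sigma\text{ is open},\\ \eta_t+(1-\eta_t)Y_\sigma&\text{otherwise.}\end{cases}$$
Leave all other channel variables unchanged, including every $U(\sigma,j)$.

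Each $Y'_\sigma$ is again uniform. The second channel therefore has exactly the law of the first, and it is independent of the auxiliary variables of Step 2. An open view in $L_t$ has the increased gain
$$G'_\sigma=\gamma\wedge(G_\sigma/\eta_{t+1}).\tag{11}$$

Let $\mathcal A$ consist of the regular views that have gain $\gamma$ in the second channel and whose line of main parents ends at a kept root. Let $F'$ be the event that some member of $\mathcal A$ is present in the second channel. We show next that
$$\Pr(F')\ge\eta_0\Pr(F).\tag{12}$$

*Step 4: Proof of (12).* Condition on the auxiliary variables of Step 2, on the original states, and on $U$ for all blue pairs. What remains random is $U$ for the red pairs and the openness of the red views. These variables are independent.

Call a spine *viable* if every blue pair required by its last view holds in the first channel. Each view has at most one main parent, so the viable spines form a forest. Identify the edge from $\sigma$ to a child $\alpha$ with the red pair $(\sigma,i(\alpha))$. Then $F$ occurs exactly when some path from a root to $L_{H-1}$ in this forest has all its edges holding in the first channel.

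Call a downward path in the forest *good* if its views are open, its edges hold in the second channel, and its last view has $G'=\gamma$. A good path may consist of a single view.

A good path from a root implies $F'$. To see this, let $\sigma$ be its last view, and take a viable spine through $\sigma$. The red pairs required by $\sigma$ are the edges of the path, so they hold in the second channel. Any blue pair $(\alpha,j)$ required by $\sigma$ holds in the first channel. Here $\alpha$ is either blue, with unchanged gain, or on the path, where (11) gives $G'_\alpha\ge G_\alpha$. The pair therefore holds in the second channel as well.

For $\sigma$ in the forest, define:

- $u(\sigma)$, the probability of a path from $\sigma$ to $L_{H-1}$ whose edges hold in the first channel;
- $a(\sigma)$, the probability of a good path from $\sigma$.

We prove by downward induction on $t$ that
$$a(\sigma)\ge\eta_t\,u(\sigma)\qquad\text{for }\sigma\text{ in }L_t.\tag{13}$$

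If $G_\sigma/\eta_{t+1}\ge\gamma$, then $a(\sigma)=\eta_t$ and (13) holds. This case covers $t=H-1$, because $G_\sigma\ge1$.

Otherwise, for each node $j$, let $y_j=1-\prod_\alpha(1-u(\alpha))$, where the product is over the children $\alpha$ of $\sigma$ at $j$. Distinct subtrees use disjoint variables. By induction and (1), some child at $j$ begins a good path with probability at least $\eta_{t+1}y_j$. Hence
$$a(\sigma)\ge\eta_t\Big[1-\prod_j\Big(1-\frac{G_\sigma}{\eta_{t+1}w}\,\eta_{t+1}y_j\Big)\Big]=\eta_t\,u(\sigma).$$
This proves (13). Applying (1) over the roots and removing the conditioning gives (12).

*Step 5: Return to the real run.* Run the protocol on the second channel. For a given regular view, the following three events are independent: it is real; its gain is $\gamma$; its line of main parents ends at a kept root. The expected number of real members of $\mathcal A$ is therefore at most $\theta\,\mathbf E[T]/k$. Lemma 4(a), Lemma 4(c), and (8) give
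$$\Pr(F')\le2\Big(\frac\theta k+\frac{2p}\delta\Big)\mathbf E[T]\le\frac{6\theta}{\epsilon k}\,\mathbf E[T].$$

Together with (10) and (12), this yields
$$\mathbf E[N\wedge k]\le\frac6{c\,\epsilon}\,\gamma^\epsilon\theta\,\mathbf E[T].$$
Since $\theta=\gamma^{\epsilon-1}$ and $c$ depends only on $\epsilon$, the lemma follows from (9). ∎
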